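# Optimal Extrapolation of Shannon Entropy from Rényi Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon entropy is often approximated by a fixed linear combination of Rényi entropies, usually those of the integer orders that collision counts provide. Here, we determine which sets of orders permit such an approximation, and how accurate it can be. On $m$ symbols, Shannon entropy is a uniform limit of linear combinations of the Rényi entropies with orders in $A$ if and only if $\sum_{\alpha\in A}\min(\alpha,1/\alpha)^{\rho_m}=\infty$, where $\pi/(2\rho_m)=\arg(\log(m-1)+i\pi)$. For $m\ge3$ we find the optimal error for every set of orders, up to a factor depending only on $m$, and attain it with an explicit formula. For long sequences of independent letters, nonlinear rules do no better. The integer orders therefore determine the entropy rate of independent binary letters but not of independent ternary letters, although no phase transition is present. On large alphabets, all collision orders beyond the second reduce the worst-case ambiguity by only $O(1)$ nats per letter. Every collision contrast can also vanish while the mutual information rate is within $O(1)$ of its maximum.

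## 1. Introduction

The collision probability $C_k(P)=\sum_i p_i^k$ can be estimated by counting coincidences, and it gives the Rényi entropy $H_k(P)=(1-k)^{-1}\log C_k(P)$. Shannon entropy $H(P)$ is the value of the same path at order one. It is therefore common to extrapolate from the accessible orders. Życzkowski [2] studied low-order formulas of this kind. Gates [1] proposed the hierarchy
$$
\widetilde H_r(P)=\sum_{j=1}^r(-1)^{j-1}\binom rjH_{j+1}(P),
$$
and showed that a fixed number of collision moments cannot identify entropy on a sufficiently large alphabet. For quantum states, Vijay et al. [3] and Raj et al. [4] use stabilized analytic continuation, which for exact data is again a fixed linear combination of $H_2,H_3,\dots$.

Linearity has a purpose in these methods. It makes the approximation additive over independent components, so that the associated approximation to mutual information vanishes under independence. It also lets a single formula serve for entropy rates and for averages over random distributions. Recovery of $P$ from its power sums through Newton's identities has no such extension.

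This leaves a basic question: *which Rényi orders allow the approximation error to be removed, and what is the smallest error that a given set of orders allows?*

Earlier work answers parts of it. Harremoës and Topsøe [5] found the exact range of $H$ given $C_2$. Harvey, Nelson and Onak [6] obtained accurate interpolation from orders close to one. For general dependent sources no continuation can be expected, since Kucherenko and Quas [7] showed that the pressure of a continuous potential is an essentially arbitrary convex function. Gliozzi and Tagliacozzo [8] and Raj et al. [4] traced failures of continuation to complex zeros of $C_\alpha$ that approach the real axis as the system grows. Raj et al. also found the largest sector free of such zeros on $m$ symbols. Products of distributions on $m$ symbols have no zeros in this sector, so that mechanism is absent for them. We show that the angle of the sector still imposes an exact limit on extrapolation.

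There are four main results. First, we prove a Müntz–Szász theorem for Rényi entropies, with matching upper and lower error bounds for every set of orders when $m\ge3$. The key step shows that every small, mildly regular analytic function on the sector is the difference of the entropy paths of two independent sources. Second, we show that the same error governs arbitrary rules applied to exact data at finite length. In particular, two products of $n$ ternary distributions can share every collision probability through order $n/4$ while their entropies differ by a constant multiple of $n$. Third, we find the loss on large alphabets to within an additive constant, for both entropy and mutual information. Fourth, we characterize the distributions for which $\widetilde H_r(P)$ converges.

Section 2 sets up the problem. Section 3 proves the main theorem, and Section 4 gives its finite-length form. Section 5 treats large alphabets and mutual information. Section 6 returns to $\widetilde H_r$, and Section 7 discusses implications and limitations.

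## 2. Preliminaries

Let $\Delta_m$ be the set of distributions on $m\ge2$ symbols. Logarithms are natural, and sums over symbols omit those of probability zero.

### 2.1. Entropy Paths of Independent Sources

For $\alpha>0$, put $C_\alpha(P)=\sum_ip_i^\alpha$ and $H_\alpha(P)=(1-\alpha)^{-1}\log C_\alpha(P)$, with $H_1=H$. Each $H_\alpha$ is continuous on $\Delta_m$, takes values in $[0,\log m]$, and is additive over products. It is continuous and nonincreasing in $\alpha$.

A *source* is a Borel probability measure $\mu$ on $\Delta_m$. Its entropy path is
$$
h_\mu(\alpha)=\int H_\alpha(P)\,d\mu(P).
$$
If the letters $X_j\sim P_j$ are independent and $n^{-1}\sum_{j\le n}\delta_{P_j}\to\mu$ weakly, then $n^{-1}H_\alpha(X_1,\dots,X_n)\to h_\mu(\alpha)$ for all $\alpha>0$. Every $\mu$ arises in this way.

### 2.2. The Identification Gap

For a set of orders $A\subset(0,\infty)\setminus\{1\}$, define
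$$
G_m(A)=\sup\{h_\mu(1)-h_\nu(1):\ h_\mu(\alpha)=h_\nu(\alpha)\text{ for all }\alpha\in A\}.
$$
Enlarging $A$ cannot increase this gap. We write $A_r=\{2,\dots,r\}$ and $A_\infty=\{2,3,\dots\}$ for the collision orders. Standard duality identifies the gap with twice the error of the best linear formula.

**Proposition 1 (Duality).** *The supremum defining $G_m(A)$ is attained, and*
$$
G_m(A)=2\inf_L\ \max_{P\in\Delta_m}|H(P)-L(P)|,
$$
*where $L$ ranges over finite linear combinations of $1$ and the $H_\alpha$ with $\alpha\in A$.*

*Proof.* If $h_\mu=h_\nu$ on $A$, then $h_\mu(1)-h_\nu(1)=\int(H-L)\,d(\mu-\nu)\le2\max|H-L|$. Conversely, the Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of total variation at most one that annihilates every $L$ and for which $\int H\,d\sigma$ equals the infimum. Since $\sigma$ has total mass zero, the positive and negative parts of $2\sigma$ have equal mass, at most one. Adding the same multiple of a point mass to both gives sources with $\mu-\nu=2\sigma$. ∎

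### 2.3. The Zero-Free Sector

Define
$$
\theta_m=\arg\bigl(\log(m-1)+i\pi\bigr)\in(0,\pi/2],\qquad \rho_m=\frac{\pi}{2\theta_m}.
$$
Thus $\rho_2=1$, $\rho_3\approx1.16$, and $\rho_m\sim\frac12\log m$. We drop the subscript when $m$ is fixed.

Let $Z_P(\alpha)=\sum_i(p_i/p_{\max})^\alpha$. Then $|Z_P|\le m$ in the right half-plane, and $Z_P\ge1$ on the positive axis. The next lemma is due to Raj et al. [4, Theorem 1]. We include a short proof.

**Lemma 1 (Zero-free sector).** *If $P\in\Delta_m$ and $|\arg\alpha|<\theta_m$, then $Z_P(\alpha)\ne0$.*

*Proof.* We may assume $\operatorname{Im}\alpha>0$. Put $c=\operatorname{Re}\alpha/\operatorname{Im}\alpha>\log(m-1)/\pi$. One term of $Z_P(\alpha)$ equals $1$, and the others have the form $e^{-(c+i)s}$ with $s\ge0$. The function
$$
\operatorname{Re}\bigl[(1+ic)e^{-(c+i)s}\bigr]=e^{-cs}(\cos s+c\sin s)
$$
has derivative $-(1+c^2)e^{-cs}\sin s$, so its minimum is $-e^{-\pi c}$. Hence $\operatorname{Re}[(1+ic)Z_P(\alpha)]\ge1-(m-1)e^{-\pi c}>0$. ∎

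We will use the coordinate $u=\log\alpha=x+iy$, in which the sector is the strip $|y|<\theta$. The function $\log Z_P(e^u)$ is always continued vertically from the real axis. We also need to control it slightly outside the strip.

**Lemma 2 (Local bounds).** *Fix $0<\theta'<\pi/2$. There is a constant $C=C(m,\theta')$ such that, for all $P\in\Delta_m$ and $j\in\mathbb Z$, the function $Z_P(e^u)$ has at most $C$ zeros, counted with multiplicity, in $j\le x\le j+1$, $|y|\le\theta'$, and*
$$
\int_j^{j+1}\bigl|\log Z_P(e^{x\pm i\theta'})\bigr|\,dx\le C .
$$

*Proof.* Put $Z(\alpha)=Z_P(e^j\alpha)$. Choose $R_1<R_2<R_3<R$, depending only on $\theta'$, such that the set $K=\{1\le|\alpha|\le e,\ |\arg\alpha|\le\theta'\}$ lies in the disc $|\alpha-R|\le R_1$. We have $|Z|\le m$ on $|\alpha-R|\le R$ and $Z(R)\ge1$. Jensen's formula therefore bounds the number of zeros $\zeta_l$ in $|\alpha-R|\le R_2$.

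Write $Z(\alpha)=Y(\alpha)\prod_l(\alpha-\zeta_l)$. Then $|Y(R)|\ge1/C$, and the maximum principle gives $|Y|\le C$ on $|\alpha-R|\le R_3$. By the Borel–Carathéodory inequality, a branch of $\log Y$ is bounded on $K$. Along an arc $|\alpha|=\text{const}$ in $K$, each $\arg(\alpha-\zeta_l)$ changes by at most $2\pi$. Thus $|\log Z|\le C+\sum_l\bigl|\log|\alpha-\zeta_l|\bigr|$ on $K$, and integration gives the claim. ∎

### 2.4. The Blaschke Product of a Set of Orders

Two quantities measure the size of $A$:
$$
S_m(A)=\sum_{\alpha\in A}\min(\alpha,1/\alpha)^{\rho_m},\qquad
B_m(A)=\prod_{\alpha\in A}\frac{|\alpha^{\rho_m}-1|}{\alpha^{\rho_m}+1}.
$$
For infinite $A$, these are limits over finite subsets. A term $s\in(0,1)$ of the sum contributes the factor $(1-s)/(1+s)$ to the product. Hence $B_m(A)=0$ exactly when $S_m(A)=\infty$.

When $S=S_m(A)$ is finite, put $u_\alpha=\log\alpha$ and
$$
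b_A(u)=\tanh\frac{\rho u}{2}\ \prod_{\alpha\in A}\operatorname{sgn}(u_\alpha)\tanh\frac{\rho(u_\alpha-u)}2 .
$$
The product converges locally uniformly in the strip. It has simple zeros at $0$ and at each $u_\alpha$, and $b_A'(0)=\rho B_m(A)/2$.

**Lemma 3 (Size of the Blaschke product).** *If $|y|<\theta$, then*
$$
|b_A(u)|\le1,\qquad |b_A'(u)|\le2\rho(1+S)e^{\rho|x|}. \tag{1}
$$
*If $A$ is finite and $\theta\le|y|<2\theta$, then*
$$
|b_A(u)|^{-1}\le\exp\Bigl(-\frac{|y|-\theta}{\theta}\,(1+S)\,e^{-\rho|x|}\Bigr). \tag{2}
$$

*Proof.* For the factor vanishing at $v\in\mathbb R$, put $q_v=\cosh\rho(x-v)$. Its squared modulus is $(q_v-\cos\rho y)/(q_v+\cos\rho y)$, and its derivative has modulus $\rho/(q_v+\cos\rho y)$. Since $\sum_ve^{-\rho|v|}=1+S$,
$$
(1+S)e^{-\rho|x|}\le\sum_v q_v^{-1}\le2(1+S)e^{\rho|x|}.
$$
For $|y|<\theta$ we have $\cos\rho y>0$, which gives (1). For $\theta\le|y|<2\theta$ we have $s=-\cos\rho y\ge(|y|-\theta)/\theta$. The inequality $(q_v-s)/(q_v+s)\le e^{-2s/q_v}$ then gives (2). ∎

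## 3. Optimal Extrapolation from an Arbitrary Set of Orders

We can now state the main result.

**Theorem 1 (Optimal extrapolation error).** *Let $m\ge2$ and $A\subset(0,\infty)\setminus\{1\}$.*

*(a) $G_m(A)=0$ if and only if $S_m(A)=\infty$.*

*(b) If $m\ge3$, there are positive constants $c_m$ and $c_m'$, independent of $A$, such that*
$$
c_m\,\frac{B_m(A)}{1+S_m(A)}\ \le\ G_m(A)\ \le\ c_m'\,\frac{B_m(A)}{1+S_m(A)}.
$$

*(c) $G_2(A)\le C\,B_2(A)$ for an absolute constant $C$.*

Duality and Blaschke products are also the ingredients of the complex-analytic proof of the classical Müntz–Szász theorem [9, Chapter 15]. The additional work here is to realize a Blaschke product by actual sources at the critical angle, and to obtain the factor $1+S_m(A)$ in both directions. In this section, constants $c$ and $C$ depend only on $m$.

### 3.1. An Explicit Extrapolation Formula

For finite $A$, define
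$$
L_A(P)=b_A'(0)\sum_{\alpha\in A}\frac{(1-\alpha)\,e^{-u_\alpha^2}}{u_\alpha\,b_A'(u_\alpha)}\,H_\alpha(P). \tag{3}
$$
This formula has no constant term, so it is additive over products.

**Proposition 2 (Error of the formula).** *For all $P\in\Delta_m$,*
$$
|H(P)-L_A(P)|\le
\begin{cases}
C\,B_m(A)/(1+S_m(A)), & m\ge3,\\
C\,B_2(A), & m=2.
\end{cases}
$$

*Proof.* Put
$$
f_P(u)=\log C_{e^u}(P)=e^u\log p_{\max}+\log Z_P(e^u),\qquad \Omega(u)=\frac{e^{-u^2}}{u\,b_A(u)}.
$$
In $|y|<2\theta$, the poles of $\Omega$ are $0$ and the points $u_\alpha$. We have $f_P(0)=0$, $f_P'(0)=-H(P)$ and $f_P(u_\alpha)=(1-\alpha)H_\alpha(P)$. The residues of $f_P\Omega$ therefore sum to
$$
J=\frac{L_A(P)-H(P)}{b_A'(0)}.
$$

Suppose $m\ge3$, and fix $\theta'$ with $\theta<\theta'<\min(2\theta,\pi/2)$. In the strip $|y|\le\theta'$, the function $Z_P(e^u)$ has positive limits as $x\to\pm\infty$, so it has finitely many zeros there. From each zero, cut a vertical slit to the nearer edge of the strip. By Lemma 1, the slits lie in $|y|\ge\theta$. The function $f_P$ is analytic off the slits. Each zero contributes a jump of modulus $2\pi$ times its multiplicity along its slit.

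Apply the residue theorem in the slit strip. Small indentations at the logarithmic singularities contribute nothing in the limit. The ends of the strip contribute nothing because of the Gaussian factor. Using conjugation symmetry and Lemma 2, we obtain
$$
|J|\le C\sum_{j\in\mathbb Z}(1+e^{j})\sup_{j\le x\le j+1}e^{-x^2}\Bigl(\frac1{|b_A(x+i\theta')|}+\int_\theta^{\theta'}\frac{dy}{|b_A(x+iy)|}\Bigr).
$$
The first term in parentheses comes from the edges and the second from the slits. By (2), each is at most $Ce^{\rho|x|}/(1+S)$. Summing over $j$ gives $|J|\le C/(1+S)$, as required.

For $m=2$, the point masses are trivial, so let $Z_P(\alpha)=1+e^{-t\alpha}$ with $t\ge0$. Integrate along $y=\pm\pi/2$, where $|b_A|=1$, indenting at the zeros and closing the contour on the right midway between zeros. For $t>0$,
$$
\int_j^{j+1}\bigl|\log(1+e^{\mp ite^x})\bigr|\,dx=\int_{te^j}^{te^{j+1}}\bigl|\log(1+e^{\mp is})\bigr|\,\frac{ds}s\le C,
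$$
because $|\log(1+e^{is})|$ is periodic, locally integrable, and bounded near $s=0$. The bound is immediate for $t=0$. Summing against the Gaussian factor gives $|J|\le C$. ∎

### 3.2. Analytic Functions as Differences of Entropy Paths

For the lower bound, we show that analyticity in the sector is essentially the only constraint on a small difference of entropy paths. Let $\mathcal F_m$ be the space of functions analytic in $|y|<\theta_m$, real on the real axis, and with finite norm
$$
\|f\|=\sup_{|y|<\theta_m}e^{|x|}\bigl(|f(u)|+|f'(u)|\bigr).
$$

We use two classical facts about the Riemann zeta function [10, Theorems 13.6 and 13.7]. It has no zeros on the line $1+i\mathbb R$, and both $1/\zeta$ and $\zeta'/\zeta$ are $O(\log^9|\xi|)$ at $1+i\xi$ for $|\xi|\ge e$. Combining this nonvanishing with incommensurable dilations is a device familiar from Ingham's Tauberian theorem [11].

**Theorem 2 (Realization).** *For each $m\ge2$ there is $\varepsilon_m>0$ such that the following holds for all $f\in\mathcal F_m$ with $\|f\|\le\varepsilon_m$.*

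*(a) If $m\ge3$ and $f(0)=0$, there are sources $\mu,\nu$ on $\Delta_m$ with*
$$
(1-\alpha)\bigl(h_\mu(\alpha)-h_\nu(\alpha)\bigr)=f(\log\alpha)\qquad\text{for all }\alpha>0.
$$

*(b) If $m=2$ and $f(0)=f(\log2)$, the same holds with right-hand side $f(\log\alpha)-f(\log2\alpha)$.*

*Proof.* Suppose first that $m\ge3$. For $t>0$, let $P_1(t),P_2(t),P_3(t)\in\Delta_m$ be proportional to
$$
(1,e^{-t},\dots,e^{-t}),\qquad(1,e^{-t},0,\dots,0),\qquad(1,e^{-t},e^{-2t},0,\dots,0).
$$
Let $g_l(t)$ be the logarithm of the sum of the entries of the $l$th vector. Then $g_l(\infty)=0$ and
$$
\log C_\alpha(P_l(t))=g_l(\alpha t)-\alpha g_l(t). \tag{4}
$$
Put $\kappa_l(u)=-\frac{d}{du}g_l(e^u)$, and write $\widehat\kappa(\xi)=\int\kappa(u)e^{i\xi u}\,du$. We will solve $\sum_l\kappa_l*w_l=-f'$ with integrable functions $w_l$.

*The transforms have no common real zero.* For $l=2,3$, we have $-g_l'(t)=(e^t-1)^{-1}-l(e^{lt}-1)^{-1}$. Its Mellin transform is $(1-l^{1-s})\Gamma(s)\zeta(s)$ for $\operatorname{Re}s>0$. Therefore
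$$
\widehat\kappa_l(\xi)=(1-l^{-i\xi})\,\Gamma(1+i\xi)\,\zeta(1+i\xi),\qquad\widehat\kappa_l(0)=\log l. \tag{5}
$$
A common zero would be a number $\xi\ne0$ with both $\xi\log2$ and $\xi\log3$ in $2\pi\mathbb Z$. This is impossible, since $\log2/\log3$ is irrational.

*The first transform decays at exactly the rate $\theta$.* Choose $\theta''$ with
$$
\theta<\theta''<\arg(\log(m-1)+3\pi i)<\pi/2.
$$
In $|y|\le\theta''$, each $\kappa_l$ is $O(e^{-|x|})$ as $|x|\to\infty$. The functions $\kappa_2$ and $\kappa_3$ are analytic there. The only poles of $\kappa_1$ there are $u_*=\log(\log(m-1)+i\pi)$ and its conjugate. They are simple with residue $-1$, and $\operatorname{Im}u_*=\theta$. Moving the contour to $y=\theta''$ gives
$$
\widehat\kappa_1(\xi)=-2\pi i\,e^{i\xi u_*}+O(e^{-\theta''\xi})\qquad(\xi\to+\infty).
$$
The same shift, applied to $\kappa_l$ and $u\kappa_l$, gives $|\widehat\kappa_l|+|\widehat\kappa_l'|\le Ce^{-\theta|\xi|}$. Negative $\xi$ are covered by conjugation.

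These two steps show that $D=\sum_l|\widehat\kappa_l|^2\ge ce^{-2\theta|\xi|}$ on the whole real line. Hence the functions $M_l=\overline{\widehat\kappa_l}/D$ satisfy
$$
\sum_l\widehat\kappa_lM_l=1,\qquad |M_l|+|M_l'|\le Ce^{\theta|\xi|},\qquad M_l(-\xi)=\overline{M_l(\xi)}. \tag{6}
$$

*Deconvolution.* Let $\varphi$ be the Fourier transform of $f'$. For $|y|<\theta$, the transform of $x\mapsto f'(x+iy)$ is $e^{\xi y}\varphi(\xi)$, and the corresponding statement holds for $uf'(u)$. Plancherel's theorem and monotone convergence as $y\to\pm\theta$ give
$$
\int\bigl(|\varphi|^2+|\varphi'|^2\bigr)e^{2\theta|\xi|}\,d\xi\le C\|f\|^2.
$$
Define $w_l$ by $\widehat w_l=-M_l\varphi$. By (6), $w_l$ is real, and
$$
\|w_l\|_1\le C\bigl(\|\widehat w_l\|_2+\|\widehat w_l'\|_2\bigr)\le C\|f\|.
$$
Also $\int w_l=0$, because $\varphi(0)=\int f'=0$. By construction, $\sum_l\kappa_l*w_l=-f'$. Integrating from $u$ to $\infty$ gives
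$$
\sum_l\int g_l(e^{u-v})\,w_l(v)\,dv=f(u)\qquad(u\in\mathbb R). \tag{7}
$$

Let $\sigma$ be the sum over $l$ of the images of $w_l(v)\,dv$ under $v\mapsto P_l(e^{-v})$. By (4) and (7),
$$
\int\log C_\alpha\,d\sigma=f(\log\alpha)-\alpha f(0)=f(\log\alpha).
$$
The measure $\sigma$ has total mass zero, and its total variation is at most $2$ if $\varepsilon_m$ is small. As in Proposition 1, it is then a difference of two sources. This proves (a).

For $m=2$, use only $P_2(t)$, with the smooth multiplier $M(\xi)=1/\bigl(\Gamma(1+i\xi)\zeta(1+i\xi)\bigr)$. We have $|\Gamma(1+i\xi)|^2=\pi\xi/\sinh\pi\xi$, and $\Gamma'/\Gamma=O(\log|\xi|)$ at $1+i\xi$ for large $|\xi|$. Together with the bounds on $\zeta$, these give $|M|+|M'|\le Ce^{\pi|\xi|/2}$. By (5), $\widehat\kappa_2M=1-2^{-i\xi}$. The same deconvolution therefore yields (7) with right-hand side $f(u)-f(u+\log2)$. This function vanishes at $u=0$, and (b) follows as before. ∎

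### 3.3. Proof of Theorem 1

For finite $A$, the upper bounds in (b) and (c) follow from Propositions 1 and 2. For infinite $A$, take limits over finite subsets. In particular, $S_m(A)=\infty$ implies $G_m(A)=0$.

Now suppose $S=S_m(A)<\infty$ and $m\ge3$. By (1), the function
$$
f(u)=-\frac{c}{1+S}\,b_A(u)\,e^{-u^2}
$$
has norm at most $\varepsilon_m$ for some $c>0$ depending only on $m$. It vanishes at $0$ and at every $u_\alpha$. Theorem 2(a) gives two sources whose paths agree on $A$. Letting $\alpha\to1$ gives
$$
h_\mu(1)-h_\nu(1)=-f'(0)=\frac{c\rho}{2}\cdot\frac{B_m(A)}{1+S}.
$$
This proves the lower bound in (b), and hence (a) for $m\ge3$.

For $m=2$, put $A'=(A\cup2A\cup\{2\})\setminus\{1\}$, so that $S_2(A')<\infty$. For small $c>0$, Theorem 2(b) applies to
$$
f(u)=c\,(u-\log2)\,b_{A'}(u)\,e^{-u^2}.
$$
This function has a simple zero at $0$ and a double zero at $\log2$. It vanishes at $\log\alpha$ and $\log2\alpha$ for all $\alpha\in A$. Thus $f(u)-f(u+\log2)$ vanishes at $0$ and at every $u_\alpha$, and its derivative at $0$ is $f'(0)\ne0$. Hence $G_2(A)>0$. ∎

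### 3.4. Interpretation for Collision Orders

For the collision orders, $B_2(A_r)=2/(r(r+1))$. In contrast, $S_m(A_\infty)=\zeta(\rho_m)-1$ is finite for every $m\ge3$.

**Corollary 1 (Binary and ternary letters).** *We have $G_2(A_r)\le C/r^2$, whereas $G_m(A_\infty)>0$ for every $m\ge3$.*

Thus every linear formula in the integer-order entropies errs by at least the fixed amount $G_3(A_\infty)/2$ on some ternary distribution, however many orders it uses. This covers $\widetilde H_r$ and the noiseless estimators of [3,4]. By Lemma 1, the sources responsible have no zeros approaching the positive axis.

Theorem 1 also says how much denser the orders must be. For $s>0$, the orders $2^s,3^s,\dots$ suffice exactly when $s\le1/\rho_m$. For example, $\sqrt2,\sqrt3,\sqrt4,\dots$ suffice exactly when $\log(m-1)\le\pi$, that is, for $m\le24$.

## 4. Exact Non-Identifiability at Finite Length

Passing to entropy rates discards lower-order terms, which a nonlinear rule might be able to use. We now show that they do not help in the worst case unless the number of orders is comparable to the number of letters.

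For finite $A$, let $G_{m,n}(A)$ be the maximum of $H(P)-H(Q)$ over all $P$ and $Q$ that are products of $n$ distributions in $\Delta_m$ and satisfy $H_\alpha(P)=H_\alpha(Q)$ for every $\alpha\in A$.

**Theorem 3 (Finite-length gap).** *Let $d=|A|+1$ and $n\ge2d$. Then*
$$
(n-2d)\,G_m(A)\le G_{m,n}(A)\le n\,G_m(A).
$$

The proof combines the Hobby–Rice halving argument [12] with digit-by-digit rounding from discrepancy theory [13].

*Proof.* For the upper bound, take $\mu$ and $\nu$ to be the empirical measures of the factors.

For the lower bound, put $\gamma(P)=(H(P),(H_\alpha(P))_{\alpha\in A})\in\mathbb R^d$. Let $\mathcal D_N$ be the set of sums $\sum_{j=1}^N(\gamma(P_j)-\gamma(Q_j))$ with $P_j,Q_j\in\Delta_m$. These sets are compact and increase with $N$. We first claim that
$$
z\in\mathcal D_N\quad\Longrightarrow\quad z/2\in\mathcal D_{\lfloor(N+d)/2\rfloor}. \tag{8}
$$

Write $z$ as such a sum. Let $\Lambda:[0,N]\to\mathbb R^d$ be a continuous path whose increments on $[j-1,j]$ are those of $\gamma$ along the segment from $Q_j$ to $P_j$. For a unit vector $s\in\mathbb R^{d+1}$, put $t_i=N\sum_{l\le i}s_l^2$. The map
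$$
s\mapsto\sum_{i=1}^{d+1}\operatorname{sgn}(s_i)\bigl(\Lambda(t_i)-\Lambda(t_{i-1})\bigr)
$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. At this zero, the intervals of each sign have total increment $z/2$. Cutting also at the integers leaves at most $N+d$ pieces, each with increment in $\mathcal D_1$. One sign has at most half of the pieces, which proves (8).

Next, for $z_1,\dots,z_d\in\mathcal D_1$ and $\tau_1,\dots,\tau_d\in[0,1)$, we claim that
$$
\textstyle\sum_i\tau_iz_i\in\mathcal D_{2d}. \tag{9}
$$
For dyadic $\tau_i$, use induction on the number of binary digits. Write $2\tau_i=\epsilon_i+\tau_i'$ with $\epsilon_i\in\{0,1\}$ and $\tau_i'\in[0,1)$. Then $2\sum_i\tau_iz_i\in\mathcal D_{3d}$ by induction, and (8) gives (9). The general case follows by compactness.

By Proposition 1, the point $z_*=(G_m(A),0,\dots,0)$ lies in the convex hull of $\mathcal D_1$. It lies on the boundary, since its first coordinate cannot be increased while the others stay zero. Carathéodory's theorem in a supporting hyperplane expresses it as a convex combination of $d$ points of $\mathcal D_1$. Multiply this expression by $n-2d$. The integer parts of the coefficients give a point of $\mathcal D_{n-2d}$, and by (9) the fractional parts give a point of $\mathcal D_{2d}$. Hence $(n-2d)z_*\in\mathcal D_n$. Additivity of the entropies completes the proof. ∎

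Any rule based on the exact values $H_\alpha$, $\alpha\in A$, therefore has worst-case error at least $(n-2d)G_m(A)/2$ on $n$ independent letters. A linear rule achieves $nG_m(A)/2$. Taking $A=A_{\lfloor n/4\rfloor}$ gives the first statement below, and Corollary 1 gives the second.

**Corollary 2 (Linearly many collision orders can fail).** *There is an absolute constant $\delta>0$ such that, for every $n\ge8$, two products $P,Q$ of $n$ ternary distributions satisfy*
$$
C_k(P)=C_k(Q)\quad(2\le k\le n/4),\qquad H(P)-H(Q)\ge\delta n.
$$
*For products of $n$ binary distributions, agreement through order $r$ forces $|H(P)-H(Q)|\le Cn/r^2$.*

## 5. Collision Orders on Large Alphabets

The constants in Theorem 1 depend on the alphabet. We now determine how the gap for collision orders grows with $m$. The tool is a ternary component that cancels any small discrepancy at all integer orders at once. Constants in this section are absolute.

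**Lemma 4 (Ternary correction).** *There is $\lambda>1$ such that, for all real $d_k$ with $|d_k|\le\lambda^{-k}$, there are sources $\mu,\nu$ on $\Delta_3$ with*
$$
\int\log C_k\,d(\mu-\nu)=d_k\qquad\text{for all integers }k\ge2.
$$

*Proof.* Let $s(z)=\sin(\pi z)/(\pi z)=\frac12\int_{-1}^1e^{i\pi zt}\,dt$, and put
$$
F(\alpha)=\sum_{k\ge2}d_k\,e^{16(k-\alpha)}s(\alpha-k).
$$
Then $F(1)=0$ and $F(k)=d_k$. We have $|s'(z)|\le\pi e^{\pi|\operatorname{Im}z|}$ and $s(-k)=0$, so $|s(\alpha-k)|\le\pi|\alpha|e^{\pi|\operatorname{Im}\alpha|}$. In the sector $|\arg\alpha|<\theta_3$,
$$
\pi|\operatorname{Im}\alpha|\le(\pi^2/\log2)\operatorname{Re}\alpha\le15\operatorname{Re}\alpha .
$$
Hence, in this sector,
$$
|F(\alpha)|+|\alpha F'(\alpha)|\le C\bigl(|\alpha|+|\alpha|^2\bigr)e^{-|\alpha|\cos\theta_3}\sum_{k\ge2}(e^{16}/\lambda)^k .
$$
For large $\lambda$, the function $f(u)=F(e^u)$ has norm at most $\varepsilon_3$, and Theorem 2(a) applies. ∎

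### 5.1. The Value of Higher Collision Orders

**Theorem 4 (Pair collisions are nearly optimal).** *For all $m\ge3$,*
$$
\log m-2\log\log m-C\le G_m(A_\infty)\le G_m(\{2\})\le\log m-2\log\log m+C .
$$

*Proof.* Put $\ell=\log m$. If $h_\mu(2)=h_\nu(2)$, then
$$
h_\mu(1)-h_\nu(1)\le h_\mu(1)-h_\mu(2)\le\max_{\Delta_m}(H-H_2).
$$
This maximum is determined by the results of [5], but a direct estimate suffices. Let $q$ be the total mass of the symbols with $p_i>m^{-1/2}$. There are at most $m^{1/2}$ such symbols, so $H\le\log2+\ell-q\ell/2$. Also $C_2\le q^2+m^{-1/2}$. Therefore
$$
e^{H-H_2}\le2m\,e^{-q\ell/2}\bigl(q^2+e^{-\ell/2}\bigr)\le Cm/\ell^2,
$$
which gives the upper bound.

For the lower bound, we may assume that $m$ is large. Put $\epsilon=1/\ell$. Let $U_a$ have one symbol of mass $\epsilon$ and $a$ symbols of mass $(1-\epsilon)/a$. For $k\ge2$,
$$
\log C_k(U_a)=k\log\epsilon+e_k(a),\qquad0\le e_k(a)\le a(a\epsilon)^{-k}\le(\epsilon\sqrt a)^{-k}.
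$$
Take $a=\lfloor m/3\rfloor-1$ and $a'=\lceil\lambda^2\ell^2\rceil\le a$. Lemma 4 applies to $d_k=e_k(a')-e_k(a)$ and gives sources $\mu,\nu$.

Consider the source formed by $U_a\otimes P$ with $P\sim\mu$, and the source formed by $U_{a'}\otimes Q$ with $Q\sim\nu$. Both use at most $m$ symbols, and their paths agree on $A_\infty$. Their Shannon rates differ by at least
$$
(1-\epsilon)\log(a/a')-\log3\ge\ell-2\log\ell-C.\qquad∎
$$

With no data at all, the gap is $\log m$. Pair collisions reduce it by about $2\log\log m$, and all the remaining collision orders together reduce it by a bounded amount.

### 5.2. Extension to Mutual Information

Following [1], let $K_k(X;Y)=H_k(X)+H_k(Y)-H_k(X,Y)$. The collision approximations to mutual information in [1] are linear combinations of these contrasts, each of which vanishes under independence. At the level of rates, the converse fails almost as badly as possible.

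**Theorem 5 (Dependence invisible at every collision order).** *For every $m$, there is a probability measure $\omega$ on the joint distributions on $m\times m$ symbols such that*
$$
\int K_k\,d\omega=0\quad\text{for all integers }k\ge2,\qquad\int I\,d\omega\ge\log m-C.
$$

*Proof.* By enlarging $C$, we may assume that $m$ is large. Put $a=\lfloor m/9\rfloor-4$ and $\epsilon=1/\log a$. On the alphabet $\{0,*_1,*_2,*_3,1,\dots,a\}$, define a joint distribution $R$ by
$$
R(0,i)=R(i,0)=\frac\epsilon a,\qquad R(i,i)=\frac{1-2\epsilon-\epsilon^2}{a},\qquad R(*_j,*_j)=\frac{\epsilon^2}3,
$$
for $1\le i\le a$ and $1\le j\le3$. For $k\ge2$,
$$
C_k(X)=C_k(Y)=\epsilon^k(1+x_k),\qquad C_k(X,Y)=3(\epsilon^2/3)^k(1+y_k),
$$
where $0\le x_k\le\epsilon^k+(\epsilon\sqrt a)^{-k}$ and $0\le y_k\le(\epsilon^2\sqrt a/3)^{-k}$. Hence
$$
(1-k)K_k(R)=(k-1)\log3+e_k,\qquad e_k=2\log(1+x_k)-\log(1+y_k).
$$
For large $a$, we have $|e_k|\le\lambda^{-k}$ for all $k\ge2$. Moreover,
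$$
I(R)\ge2(1-\epsilon-\epsilon^2)\log a-\log(3a+3)\ge\log m-C.
$$

Apply Lemma 4 with $d_k=-e_k$. Given $P,Q\in\Delta_3$, adjoin to $R$ two further independent pairs. In the first, $X'=Y'\sim P$, so $(1-k)K_k=\log C_k(P)$. In the second, $X''$ is uniform on $\mathbb Z_3$ and $Y''=X''+W$, with $W\sim Q$ independent of $X''$. For this pair, $(1-k)K_k=(1-k)\log3-\log C_k(Q)$.

Let $\omega$ be the law of the combined joint distribution when $P\sim\mu$ and $Q\sim\nu$. Each side uses $9(a+4)\le m$ symbols. Contrasts are additive, so $(1-k)\int K_k\,d\omega=e_k+d_k=0$. The mutual information is always at least $I(R)$. ∎

## 6. Convergence of the Polynomial Extrapolation

The preceding results concern worst-case error. For the hierarchy $\widetilde H_r$, convergence can also be decided for each individual distribution. The argument uses classical techniques for Newton series [14]. It also uses Carlson's theorem [15, Chapter 9]: a function analytic and of exponential type in a right half-plane, and of type less than $\pi$ along its boundary, is zero if it vanishes at the integers in that half-plane.

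**Theorem 6 (Convergence criterion).** *Let $P\in\Delta_m$. If $C_\alpha(P)$ has no zero with $\operatorname{Re}\alpha>1$, then $\widetilde H_r(P)\to H(P)$. Otherwise the sequence $\widetilde H_r(P)$ is unbounded.*

*Proof.* Suppose there is no such zero. Then $U(z)=-\log|C_{1+z}(P)|$ is nonnegative and harmonic for $\operatorname{Re}z>0$. Since $C_\alpha(P)$ is entire in $\alpha$, the function $U$ approaches its boundary values locally in $L^1$. Its Herglotz representation on the positive axis is therefore
$$
H_{1+x}(P)=\frac{U(x)}x=a+\frac1\pi\int_{\mathbb R}\frac{U(it)}{x^2+t^2}\,dt
$$
for some $a\ge0$. By monotone convergence this also holds at $x=0$, so $U(it)/t^2$ is integrable.

Put $\Pi_r(t)=\prod_{j=1}^r j/(j+it)$. Taking imaginary parts in the identity $\sum_{j=0}^r(-1)^j\binom rj(j+it)^{-1}=\Pi_r(t)/(it)$ gives
$$
H(P)-\widetilde H_r(P)=\frac1\pi\int_{\mathbb R}\frac{U(it)}{t^2}\operatorname{Re}\Pi_r(t)\,dt .
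$$
We have $|\Pi_r|\le1$ and $r^{it}\Pi_r(t)\to\Gamma(1+it)$. The integral thus tends to zero, by dominated convergence and the Riemann–Lebesgue lemma.

Conversely, suppose that $\widetilde H_r(P)$ is bounded. Since $\binom zn=O(n^{-1-\operatorname{Re}z})$ locally uniformly, the series
$$
N(z)=\sum_{n\ge1}(-1)^{n-1}\binom zn\widetilde H_n(P)
$$
is analytic for $\operatorname{Re}z>0$. Binomial inversion gives $N(j)=H_{1+j}(P)$ for integers $j\ge1$. The numbers $\binom zn$ are the Fourier coefficients of $(1+e^{it})^z$. Parseval's identity for its derivative and the Cauchy–Schwarz inequality give
$$
|N(z)|\le C|z|\,2^{\operatorname{Re}z}e^{\pi|\operatorname{Im}z|/2}\qquad(\operatorname{Re}z\ge1).
$$

For large $\operatorname{Re}z$, the value $Z_P(1+z)$ is within $1/2$ of the number of symbols of maximal probability. Hence $H_{1+z}(P)$ is bounded and analytic in some right half-plane, where Carlson's theorem shows that it equals $N(z)$. By the identity theorem, $C_{1+z}(P)=e^{-zN(z)}$ throughout $\operatorname{Re}z>0$. It therefore has no zero there. ∎

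By Lemma 1, the criterion holds for every product of binary distributions. Up to relabeling, this includes the binary symmetric channel with uniform input, so the improvement with $r$ observed in [1] continues to the correct limit. For $P=(0.4,0.3,0.3)$, however, $C_\alpha(P)$ vanishes at $\alpha=(\log2+i\pi)/\log(4/3)$, whose real part exceeds $2$. For this distribution, $\widetilde H_r(P)$ is unbounded.

## 7. Discussion

Gates [1] separated the error of a collision-based estimate into a sampling part and a deterministic part, and pointed to more orders or a different extrapolation scheme as ways to reduce the second. Our results determine what those remedies can achieve uniformly over independent sources. For binary letters they remove the error. For three or more symbols, a positive error remains under every linear scheme. The same limit applies to nonlinear schemes when the number of letters is large compared with the number of orders. Removing it requires orders dense enough to make $S_m(A)$ diverge, and formula (3) then converges at the optimal rate.

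The entropy results depend only on probability vectors, so they apply equally to the eigenvalues of density matrices. Continuation from integer Rényi entropies to the von Neumann entropy per site can therefore fail for product states of three-level systems. It can also fail for the disorder-averaged entropy of a single such system. The absence of a Rényi phase transition does not by itself justify the continuation.

The results have limitations. We have not tracked the constants in Theorem 1, and the ternary gap may be numerically small, although Theorem 4 shows that the gap becomes nearly maximal as the alphabet grows. For $m=2$ we have an exact criterion and an upper bound, but no matching lower bound for general sets of orders. All data are assumed exact, so the lower bounds persist under sampling noise while the stability of (3) needs separate study. It also remains open whether $O(n)$ collision orders determine the entropy of $n$ independent ternary letters to within $o(n)$.
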